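\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{Facility Reallocation on the Line:\\ A Short Proof of the Optimal Competitive Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a single facility on the real line that serves $n$ agents over a sequence of stages. In each stage it pays the distance it moves plus its total distance to the agents. De Keijzer and Wojtczak gave an online mechanism whose competitive ratio for odd $n$ is $(n+2)/(n+1)$, which is the best possible. We give a short, self-contained proof of this theorem, for the same mechanism. One identity for sums of distances yields two telescoping inequalities. The first identifies the offline optimum and the second bounds the online cost. Neither needs a case distinction.
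\end{abstract}

\section{Introduction}
A facility that serves agents on a line is best placed at their median. When the agents move over time and moving the facility is costly, a good location must also suit the stages still to come. Think of a mobile library on a long road: driving towards today's readers saves them a walk, but the drive may have to be undone tomorrow.

De Keijzer and Wojtczak \cite{dKW} formalised this as the \emph{facility reallocation problem}. For one facility and an even number $n$ of agents, they showed that knowing the future is of no help. For odd $n$ it does help, and their main theorem \cite[Theorem~3]{dKW} determines by how much. Their online Mechanism~$A$ pays at most $(n+2)/(n+1)$ times the offline optimum, which matches their lower bound.

Their proof first finds the offline optimum, using an exchange argument and then an induction that carries an auxiliary claim through three cases. It next splits the cost of a stage into two parts and sorts the stages into three types, with a separate proposition for each type. Finally, it groups the stages into blocks, bounds the blocks by another induction, and sets the gains in some stages against the losses in others.

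We show that all stages can be treated alike. Mechanism~$A$ aims at a target point, and goes to the point nearest to the target among those that minimise its current cost. If it misses the target, then the cost it saves covers the distance by which it misses. With the distance between the online and offline facilities as a potential, this observation replaces the cost split, the types and the blocks by one chain of inequalities. The offline optimum, in turn, is verified by averaging two lower bounds on the cost of a stage.

\paragraph{Outline of this paper.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:offline} proves our only lemma and derives the offline optimum from it. Section~\ref{sec:online} recalls the lower bound and Mechanism~$A$, and proves the competitive ratio for odd $n$. The theorems are those of \cite{dKW}, and our contribution is their proofs, which assume no result of that paper.

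\subsection{Related Work}
The closest work is \cite{dKW}, from which we take the model, the offline and online mechanisms, and the lower bound example. Some of our ingredients also occur there. The pairing identity behind our Lemma~\ref{lem:median} is in the proof of their Lemma~1. Their Lemma~2 shows that moving a location into the median interval does not increase the cost. They apply this idea to the offline solution, and we apply it to the online one. Our estimate~\eqref{eq:half} corresponds to their treatment of stages of type~2.

Fotakis et al.\ \cite{Fotakis} solve the offline problem for any number of facilities in polynomial time, and give a constant-competitive algorithm for two facilities. Wang et al.\ \cite{Wang} study multi-stage models in which agents arrive and depart. We know of no earlier proof of the ratio $(n+2)/(n+1)$ other than that of \cite{dKW}.

The problem is a special case of online convex optimisation with switching costs on the line, for which Bansal et al.\ \cite{Bansal} give a $2$-competitive algorithm. Zhang et al.\ \cite{Zhang} show that always moving to the minimiser of the service cost is $\max\{1,2/\alpha\}$-competitive, if that cost grows at rate at least $\alpha$ away from its minimiser. For odd $n$ the guaranteed rate is $\alpha=1$, so this also gives the ratio $2$.

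Our tools are standard. The potential method in competitive analysis goes back to Sleator and Tarjan \cite{ST}. Paying for a postponed move from the cost it saves is the idea behind lazy server algorithms \cite{MMS}. Our offline argument is in effect a lower bound on the work function; see \cite{BE} for that notion.

\section{Preliminaries}\label{sec:prelim}
Write $[T]=\{1,\ldots,T\}$. An instance consists of a starting location $y^0\in\mathbb{R}$ and, for each Stage $t\in[T]$, a multiset $X^t=\{x_1^t,\ldots,x_n^t\}$ of agent locations in $\mathbb{R}$. Moving the facility from $p$ to $v$ in Stage $t$ costs
\[
C^t(p,v)=|p-v|+\sum_{i=1}^n|x_i^t-v|.
\]
A \emph{solution} is a sequence $z=(z^1,\ldots,z^T)\in\mathbb{R}^T$, and we always set $z^0=y^0$. Its cost is $C(z)=\sum_{t=1}^T C^t(z)$, where $C^t(z)=C^t(z^{t-1},z^t)$.

A \emph{mechanism} assigns a solution to each instance. It is \emph{online} if it chooses the location for Stage $t$ without seeing $X^{t+1},\ldots,X^T$. Its \emph{competitive ratio} is the least $\rho$ such that, on every instance, its cost is at most $\rho$ times the minimum cost.

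Let $F^t(p)=\min_v C^t(p,v)$, and let the \emph{median} $M^t(p)$ be the set of points $v$ that attain this minimum. For odd $n$, let $m^t$ be the location of the middle agent of Stage $t$. For a closed interval $J$, we write $|J|$ for its length and $d(v,J)$ for its distance from $v$. By the triangle inequality, all $p,q,v\in\mathbb{R}$ satisfy
\begin{equation}\label{eq:tri}
C^t(p,v)\le C^t(q,v)+|p-q|.
\end{equation}

\section{Optimal Mechanisms}\label{sec:offline}
We begin with a single stage. The following lemma says that leaving the median is expensive, and that a stage with a long median is expensive wherever the facility goes.

\begin{lemma}\label{lem:median}
Let $n$ be odd, $t\in[T]$ and $p,v\in\mathbb{R}$. Then $M^t(p)$ is the closed interval between the two middle points of the multiset $X^t\cup\{p\}$. It contains $m^t$, and
\begin{align}
C^t(p,v)&\ge F^t(p)+2\,d(v,M^t(p)),\label{eq:growth}\\
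F^t(p)&\ge \frac{n+1}{2}\,|M^t(p)|.\label{eq:length}
\end{align}
\end{lemma}
\begin{proof}
Let $k=(n+1)/2$ and sort $X^t\cup\{p\}$ as $a_1\le\cdots\le a_{2k}$. The intervals $J_j=[a_j,a_{2k+1-j}]$ satisfy $J_1\supseteq\cdots\supseteq J_k$. Adding up the distances from $v$ to their endpoints gives
\begin{equation}\label{eq:pair}
C^t(p,v)=\sum_{j=1}^k\bigl(|J_j|+2\,d(v,J_j)\bigr).
\end{equation}
Hence $M^t(p)=J_k=[a_k,a_{k+1}]$ and $F^t(p)=\sum_j|J_j|$, and both inequalities follow. The point $m^t$ is the $k$th smallest element of $X^t$, so it equals $a_k$ or $a_{k+1}$.
\end{proof}

The offline optimum stays in the median, and uses the freedom this leaves to approach the next middle agent.

\begin{theorem}[{\cite[Theorem~1]{dKW}}]\label{thm:offline}
Let $n$ be odd. Set $\tilde y^0=y^0$ and $I^0=\{y^0\}$. For $t\in[T]$, let $I^t=M^t(\tilde y^{t-1})$, and let $\tilde y^t$ be the point of $I^t$ nearest to $m^{t+1}$, or any point of $I^T$ if $t=T$. Then $\tilde y$ is an optimal solution.
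\end{theorem}
\begin{proof}
Let $z$ be any solution and fix $t\in[T]$. Let $p=\tilde y^{t-1}$, and let $q$ be the point of $I^{t-1}$ nearest to $z^{t-1}$. As $p$ is the point of $I^{t-1}$ nearest to $m^t$, it lies between $q$ and $m^t$. We have two lower bounds:
\begin{align*}
C^t(q,z^t)&\ge C^t(q,m^t)=C^t(p,m^t)+|p-q|=F^t(p)+|p-q|,\\
C^t(q,z^t)&\ge C^t(p,z^t)-|p-q|\ge F^t(p)+2\,d(z^t,I^t)-|p-q|.
\end{align*}
The first uses that $m^t$ lies in both $M^t(q)$ and $M^t(p)$. The second uses \eqref{eq:tri} and \eqref{eq:growth}. We average them, note that $F^t(p)=C^t(\tilde y)$, and apply \eqref{eq:tri} again:
\[
C^t(\tilde y)+d(z^t,I^t)\le C^t(q,z^t)\le C^t(z)+d(z^{t-1},I^{t-1}).
\]
Since $d(z^0,I^0)=0$, summing over $t$ gives $C(\tilde y)\le C(z)$.
\end{proof}

\section{The Online Setting}\label{sec:online}
Throughout this section $n$ is odd, and $\tilde y$ and $I^t$ are as in Theorem~\ref{thm:offline}. The location $\tilde y^t$ depends on Stage $t+1$. The following example shows what an online mechanism must lose by not seeing that stage.

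\begin{example}[{\cite[Example~2]{dKW}}]\label{exa:lower}
Let $k=(n+1)/2$, $T=2$ and $y^0=0$. In Stage~1, put $k-1$ agents at $0$ and $k$ agents at $1$. An online mechanism chooses some $y^1$ and pays $k(|y^1|+|1-y^1|)\ge k$. In Stage~2, put all agents at a point $b\in\{0,1\}$ with $|y^1-b|\ge 1/2$. The mechanism then pays at least $1/2$ more, whereas the solution $(b,b)$ costs $k$ in total. So its competitive ratio is at least $(k+1/2)/k=(n+2)/(n+1)$.\qed
\end{example}

Although $\tilde y^t$ is unknown in Stage $t$, the interval $I^t$ that contains it is known. Mechanism~$A$ aims at the centre of this interval.

\begin{definition}[{\cite[Definition~1]{dKW}}]
Let $c^t$ be the midpoint of $I^t$. In Stage $t$, Mechanism~$A$ moves the facility to the point $y^t$ of $M^t(y^{t-1})$ nearest to $c^t$.
\end{definition}

The mechanism is online, because $I^{t-1}$ and $m^t$ determine $\tilde y^{t-1}$, which together with $X^t$ determines $I^t$. With linear-time selection it takes $O(n)$ time per stage. We now prove the main theorem.

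\begin{theorem}[{\cite[Theorem~3]{dKW}}]\label{thm:online}
For every odd $n$, Mechanism~$A$ has competitive ratio $(n+2)/(n+1)$, and no online mechanism has a smaller one.
\end{theorem}
\begin{proof}
Let $y$ be the output of $A$ and fix $t\in[T]$. By the choice of $y^t$, we have $C^t(y)=F^t(y^{t-1})$ and $|y^t-c^t|=d(c^t,M^t(y^{t-1}))$. So \eqref{eq:growth} and \eqref{eq:tri} give
\begin{equation}\label{eq:chain}
C^t(y)+|y^t-c^t|\le C^t(y^{t-1},c^t)\le C^t(\tilde y^{t-1},c^t)+|y^{t-1}-\tilde y^{t-1}|.
\end{equation}
Both $c^t$ and $\tilde y^t$ lie in $I^t=M^t(\tilde y^{t-1})$. Hence $C^t(\tilde y^{t-1},c^t)=F^t(\tilde y^{t-1})=C^t(\tilde y)$, and by \eqref{eq:length},
\begin{equation}\label{eq:half}
|c^t-\tilde y^t|\le\frac{|I^t|}{2}\le\frac{C^t(\tilde y)}{n+1}.
\end{equation}
Adding \eqref{eq:chain} and \eqref{eq:half} and using the triangle inequality, we obtain
\[
C^t(y)+|y^t-\tilde y^t|\le\frac{n+2}{n+1}\,C^t(\tilde y)+|y^{t-1}-\tilde y^{t-1}|.
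\]
Since $y^0=\tilde y^0$, summing over $t$ gives $C(y)\le\frac{n+2}{n+1}\,C(\tilde y)$. The solution $\tilde y$ is optimal by Theorem~\ref{thm:offline}, and Example~\ref{exa:lower} gives the matching lower bound.
\end{proof}

\section{Discussion}
The proof shows where the ratio comes from. The $n$ agents and the previous offline location form $(n+1)/2$ pairs, each of which spans $I^t$. The optimum therefore pays for the length of $I^t$ at least $(n+1)/2$ times. An online mechanism that knows only that the optimum is somewhere in $I^t$ need lose no more than half of this length.

The same chain of inequalities explains why nothing is lost for even $n$. In that case the pairing leaves out the middle point $\mu$ of $X^t\cup\{p\}$. This point lies in all the intervals and adds a term $|v-\mu|$ to \eqref{eq:pair}, so $M^t(p)=\{\mu\}$ and $C^t(p,v)\ge F^t(p)+|v-\mu|$. The online solution with $y^t\in M^t(y^{t-1})$ thus satisfies, for every solution $z$,
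\[
C^t(y)+|y^t-z^t|\le C^t(y^{t-1},z^t)\le C^t(z)+|y^{t-1}-z^{t-1}|.
\]
Summing over $t$ shows that $y$ is optimal.

Finally, for odd $n$, inequality \eqref{eq:chain} holds for any target $c^t\in I^t$, and the midpoint matters only in \eqref{eq:half}. The target $c^t=m^t$ gives $y^t=m^t$, which is the strategy-proof mechanism of \cite{dKW}. Replacing $|I^t|/2$ by $|I^t|$ doubles the bound in \eqref{eq:half}, and so recovers their upper bound of $(n+3)/(n+1)$ on the competitive ratio of that mechanism.

\end{document}
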